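# ON CONVEX PENALIZATION OF ROOT DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The general theory of penalized maximum likelihood derives its rates from an entropy integral, and on large parameter spaces these rates are slower than minimax. We remove the integral for every convex class of densities with finite Hellinger bracketing entropy $H$. An explicit penalty, convex in the square root of the density and the same for all sample sizes, gives the rate $\varepsilon_n$ determined by $H(\varepsilon_n)\le n\varepsilon_n^2$, with universal constants and exponential probability bounds. The densities need not be bounded above or below, and under misspecification the bias is measured in Hellinger distance. On every convex class with bounded likelihood ratios, a version that depends on $n$ attains the minimax risk up to a factor depending only on the bound. Both results follow from one oracle inequality, whose remainder counts the observations at which a mixture can overshoot the true density. Such a remainder is unavoidable. For each $n$ there is a convex class with minimax risk $O(n^{-1}\log n)$ on which every convex penalty leaves an error of constant order, whether one maximizes over the class or over the convex hull of its root densities.

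*Key words and phrases:* Bracketing entropy, convex penalty, Hellinger distance, minimax rate, oracle inequality, robustness.

## 1. Introduction

Good and Gaskins (1971) proposed to estimate a density by maximizing the log-likelihood minus a convex penalty on its square root. Shen (1998) gave a general theory of penalized estimates and asked whether they can achieve the optimal rate. His answer is positive when the parameter space is not too large. If $H$ denotes the Hellinger entropy with bracketing, his rate is essentially the smallest $\varepsilon$ satisfying

$$\int_{c\varepsilon^2}^{\varepsilon}H^{1/2}(u)\,du\le c\,n^{1/2}\varepsilon^2 . \tag{1.1}$$

The benchmark of minimax theory is instead the condition

$$H(\varepsilon)\le n\varepsilon^2 . \tag{1.2}$$

When $H(u)$ has order $u^{-\alpha}$ with $\alpha>2$, (1.1) gives $n^{-1/(2\alpha)}$ and (1.2) gives $n^{-1/(2+\alpha)}$. This article shows that a convex penalty closes the gap on convex classes of densities, and it identifies what can prevent convex penalties from doing so in general.

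We first recall the closest work. Condition (1.1) also appears in Birgé and Massart (1993) and Wong and Shen (1995), and the former show that the resulting loss can be real. It remains in recent work on sieves with unbounded likelihood ratios (Kaji (2026)). The rate (1.2) is attained, even without brackets, by estimates built from tests (Le Cam (1973), Birgé (1983, 2006), Baraud, Birgé and Sart (2017)). Yang and Barron (1999) and Shrotriya and Neykov (2022) relate entropy to the minimax risk. Likelihood can also reach (1.2) when it is maximized over a suitable discrete set (Barron and Cover (1991), Zhang (2006)). That problem is not convex, and its bias is a Kullback-Leibler divergence, which a slight contamination can make infinite. The maximum likelihood estimate over a convex class is robust in Hellinger distance (Baraud and Birgé (2018)), but the general entropy bounds for it involve an integral again. Compton et al. (2026) treat finite families and finite mixtures without ratio conditions. Limits of convex penalties in linear regression are given by Zhang, Wainwright and Jordan (2017) and Celentano and Montanari (2022). We know of no earlier convex penalized likelihood that reaches (1.2) on general convex classes of densities.

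Our estimate maximizes a penalized likelihood over *mixtures of root densities*. Let $Y_1,\dots,Y_n$ be independent, with densities relative to a $\sigma$-finite measure $\mu$, and let $p_0$ be the average of these densities. Write $\|\cdot\|$ for the norm of $L_2(\mu)$ and $h(p,q)=\|p^{1/2}-q^{1/2}\|$. Let $\{p_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities, called the dictionary, with $\sup_\theta p_\theta(y)<\infty$ for each $y$. For a probability measure $w$ on $\Theta$ put

$$s_w=\int p_\theta^{1/2}\,dw(\theta),\qquad \rho^2(w)=\int h^2(p_\theta,p_0)\,dw(\theta).$$

Let $J$ be a convex functional of $w$ with values in $[0,\infty]$, not identically infinite. The estimate is any $\hat w$ such that

$$\tilde L_n(\hat w)\ge\sup_w\tilde L_n(w)-a_n,\qquad \tilde L_n(w)=n^{-1}\sum_{i=1}^n\log s_w(Y_i)-\lambda_nJ(w), \tag{1.3}$$

where $a_n\ge0$. An observation at which $s_w$ vanishes for every $w$ of finite penalty is left out of the sum. The supremum is then finite.

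The root density is estimated by $\hat s=s_{\hat w}$, and the density by $\hat p=\int p_\theta\,d\hat w$. By Jensen's inequality,

$$\max\{\|\hat s-p_0^{1/2}\|,\ h(\hat p,p_0)\}\le\rho(\hat w). \tag{1.4}$$

As a problem in $s$, (1.3) is half the log-likelihood of $s^2$ minus a multiple of the convex penalty $\inf\{J(w):s_w=s\}$. The constraint $\|s\|=1$ is relaxed to $\|s\|\le1$, and in fact

$$\|s_w\|^2=1-\tfrac12\iint h^2(p_\theta,p_{\theta'})\,dw(\theta)\,dw(\theta').$$

Thus the likelihood itself charges for the dispersion of $w$.

A dispersion term of this kind is added deliberately in $Q$-aggregation (Dai, Rigollet and Zhang (2012), Lecué and Rigollet (2014)), and Butucea et al. (2017) use one for bounded log-densities. We borrow that idea, the midpoint comparison of Birgé and Massart (1993) and van de Geer (1993), and the change of measure used by Zhang (2006). The new step is Lemma 1, which handles unbounded likelihood ratios. It uses Maurey's random sampling (Pisier (1981)) to turn convexity of the class into a tail bound for these ratios at the observations.

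Section 2 gives two examples. Section 3 states the upper and lower bounds. Section 4 discusses the size of the penalty and the link with posterior distributions. Section 5 verifies the examples, and Section 6 contains the proofs. Constants $C$ are universal unless stated otherwise, and we have not optimized them.

## 2. Examples

Both examples use a countable dictionary $p_1,p_2,\dots$ from the model, described in Section 3.2, together with

$$J(w)=\sum_{j\ge1}w_j\log\{j(j+1)\},\qquad \lambda_n=256/n. \tag{2.1}$$

We take $a_n\le1/n$.

**Example 1. Density estimation**

Fix $0<m\le1$ and $L>0$. Let $\mathcal P$ consist of the densities on $[0,1]^d$ with $|p^{1/2}(x)-p^{1/2}(y)|\le L|x-y|^m$. They may vanish.

**Proposition 1.** *Let $\eta_n=n^{-m/(2m+d)}$. There is a constant $C$, depending only on $m,d,L$, such that for every $p_0$, in $\mathcal P$ or not,*

$$P\big(\|\hat s-p_0^{1/2}\|>C\{h(p_0,\mathcal P)+\eta_n\}\big)\le3\exp(-n\eta_n^2).$$

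The rate $\eta_n$ is minimax (Yang and Barron (1999)). For $d=1$, Shen's bound for the Hölder-norm penalty is $n^{-m/2}$ when $m<1/2$ and $n^{-1/4}(\log n)^{1/2}$ when $m=1/2$. Our dictionary, unlike that penalty, uses the value of $L$. Contamination of a fraction $\delta$ of the data adds only $C\delta^{1/2}$ to the bound.

**Example 2. Current status data with covariates**

One observes independent copies of $(X,\Delta)$. Here $X\in[0,1]^d$ consists of a monitoring time and $d-1$ covariates, and $\Delta$ indicates failure before the monitoring time. Assume only that $F_0(x)=P(\Delta=1\mid X=x)$ is nondecreasing in each coordinate, and that the unknown law $Q$ of $X$ has a density bounded by $D$. Let $\hat F$ be the regression function of $\hat p$.

**Proposition 2.** *Let $d\ge3$ and $\eta_n=n^{-1/(2d)}$. For a constant $C$ depending only on $d$ and $D$,*

$$P\big(\|\hat F-F_0\|_{L_2(Q)}>C\eta_n\big)\le3\exp(-n\eta_n^2).$$

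Condition (1.1) gives only $n^{-1/(4d-4)}$ here.

## 3. Convergence Properties

### 3.1. An oracle inequality

Let $K$ denote the Kullback-Leibler divergence.

**Assumption A.** There is a probability measure $\pi$ on $\Theta$ such that $J(w)\ge K(w,\pi)$ for all $w$.

For a countable dictionary this holds with $J(w)=\sum_jw_j\log(1/\pi_j)$, and so it holds for (2.1).

Let $\mathcal M$ be the set of finite mixtures of the densities $p_\theta$. For $T\ge8$ define

$$N_T(q)=\#\{i:q(Y_i)>T^2p_0(Y_i)\},\qquad \kappa_T=\sup_{q\in\mathcal M}\Big[N_T(q)-\frac{nh^2(q,p_0)}{32T}\Big]_+ .$$

The random quantity $\kappa_T$ counts the observations at which a mixture can exceed $p_0$ by a large factor, beyond the number that its distance from $p_0$ would explain. Also put

$$Z_T=\int\exp\{-nh^2(p_\theta,p_0)/(8T)\}\,d\pi(\theta)\le1 .$$

**Theorem 1.** *Suppose Assumption A holds and $8\le T\le n\lambda_n$. Fix a probability measure $w_0$ and $t>0$. With probability at least $1-2e^{-t}$, every $\hat w$ in (1.3) satisfies*

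$$\tfrac18\rho^2(\hat w)+\Big(\lambda_n-\frac Tn\Big)J(\hat w)\le18\rho^2(w_0)+\lambda_nJ(w_0)+\frac Tn\big(\log Z_T+4\kappa_T+3t\big)+2a_n .$$

No relation between $p_0$ and the dictionary is assumed. The term $\log Z_T$ is nonpositive, and it allows local entropy to replace global entropy.

### 3.2. Convex classes

A bracket of size $\varepsilon$ is a pair of finite measurable functions $0\le l\le u$ with $\|u-l\|\le\varepsilon$. It contains $p$ if $l\le p^{1/2}\le u$ everywhere. Let $H(\varepsilon)$ be the logarithm of the least number of such brackets that cover $\mathcal P$.

**Assumption B.** The class $\mathcal P$ of densities is convex, and $H(\varepsilon)<\infty$ for every $\varepsilon>0$.

Choose $p_1\in\mathcal P$ arbitrarily. Given $p_1,\dots,p_j$, choose $p_{j+1}\in\mathcal P$ whose Hellinger distance from $\{p_1,\dots,p_j\}$ is at least half the supremum of that distance over $\mathcal P$. We call this a *greedy dictionary*. It does not depend on $n$.

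**Theorem 2.** *Under Assumption B, use a greedy dictionary and (2.1). For every $n$, $p_0$, $\varepsilon>0$ and $t>0$, with probability at least $1-3e^{-t}$,*

$$\rho^2(\hat w)+\frac{J(\hat w)}n\le C\Big\{h^2(p_0,\mathcal P)+\varepsilon^2+\frac{H(\varepsilon)+1+t}{n}+a_n\Big\}.$$

*In particular, if $\varepsilon_n\ge n^{-1/2}$ satisfies (1.2) and $a_n\le\varepsilon_n^2$, then*

$$P\big(\|\hat s-p_0^{1/2}\|>C\{h(p_0,\mathcal P)+\varepsilon_n\}\big)\le3\exp(-n\varepsilon_n^2).$$

When likelihood ratios are bounded, brackets are not needed, and the estimate can be compared with the minimax risk itself. For independent and identically distributed observations let

$$R_n(\mathcal P)=\inf_{\tilde p}\sup_{p\in\mathcal P}E_p\,h^2(\tilde p,p),$$

where the infimum is over all estimates.

**Theorem 3.** *Let $\mathcal P$ be convex, with $p\le Bq$ for all $p,q\in\mathcal P$, and let the observations be identically distributed. For each $n$ there is a finite dictionary in $\mathcal P$ such that the maximum likelihood estimate over the convex hull of its root densities satisfies*

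$$\sup_{p_0\in\mathcal P}E\,\rho^2(\hat w)\le C_B\,R_n(\mathcal P),$$

*where $C_B$ depends only on $B$.*

No regularity of the entropy is required in either theorem. The dictionaries are in general exponentially large, so these are statistical results and make no claim about computing time.

### 3.3. Limits of convex penalization

In this subsection the observations are identically distributed. Let $\mathcal S$ be a convex set of nonnegative functions, and let $J:\mathcal S\to(-\infty,\infty]$ be any convex function, which may depend on $n$ and on the model. A *maximizer* is an $s\in\mathcal S$ at which $\sum_i\log s(Y_i)-J(s)$ is finite and maximal.

The first result shows that the brackets in Theorem 2 cannot be replaced by ordinary Hellinger balls. It covers penalties convex in the root density ($\beta=1/2$), in the density ($\beta=1$), and in any other power $\beta\in(0,1]$.

**Theorem 4.** *For $0<\beta\le1$ there are constants $c_\beta,C_\beta>0$ with the following property. For all integers $2\le k\le n$ there is a convex class $\mathcal P$ on a finite sample space such that:*

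(i) *$R_n(\mathcal P)\le C_\beta n^{-1}\log n$;*

(ii) *$E\kappa_T\le k$ for every $T\ge8$, every $p_0\in\mathcal P$ and every dictionary in $\mathcal P$;*

(iii) *for every convex $J$ on $\mathcal S=\operatorname{conv}\{p^\beta:p\in\mathcal P\}$ there is $p_0\in\mathcal P$ under which, with probability at least $1/3$, no maximizer satisfies $\|s^{1/(2\beta)}-p_0^{1/2}\|^2<c_\beta k/n$.*

So no convex penalty on $\mathcal S$ can avoid a term of the order of $\kappa_T/n$ in general. With $k=n$, all of them have error of constant order, although the class can be estimated at a nearly parametric rate.

The second result shows that convexity of the class cannot be dropped, even if the estimate may be any nonnegative function.

**Theorem 5.** *For $n\ge700$ there are $n^3+1$ densities on a finite sample space with the following property. For every convex $J$ on the set of all nonnegative functions, one of these densities $p_0$ is such that, with probability greater than $1/8$, no maximizer satisfies $\|s-p_0^{1/2}\|^2<2^{-15}n^{-1/2}$.*

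For this class $H(\varepsilon)\le\log(n^3+1)$ at every scale, so (1.2) would give a squared error of order $n^{-1}\log n$.

We have not determined whether Theorem 2 has an analogue for penalties convex in the density itself.

## 4. The Penalty and its Connection with Bayesian Analysis

### 4.1. Penalty

Shen (1998, Theorem 3) shows that penalization confines the estimate to a sublevel set of the penalty. Theorem 2 contains a statement of the same kind.

**Corollary 1.** *In the second statement of Theorem 2, suppose $p_0\in\mathcal P$. Then $J(\hat w)\le Cn\varepsilon_n^2$ with probability at least $1-3\exp(-n\varepsilon_n^2)$.*

By Markov's inequality, all but a fraction $\delta$ of the weight then lies on the first $\exp(Cn\varepsilon_n^2/\delta)$ terms of the dictionary. The procedure thus selects its own resolution, and $\lambda_n$ needs no tuning to the entropy.

### 4.2. Posterior distribution

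The posterior under a prior $\pi$ maximizes $\sum_i\int\log p_\theta(Y_i)\,dw-K(w,\pi)$. With $J(w)=K(w,\pi)$, criterion (1.3) moves the integral inside the logarithm, on the square root scale, and changes the weight of the penalty. The maximizer can be regarded as a modified posterior.

**Corollary 2.** *Suppose the dictionary lies in a class satisfying Assumption B. Let $J(w)=K(w,\pi)$ and $\lambda_n=128/n$. If $\varepsilon$ satisfies (1.2), $a_n\le\varepsilon^2$ and $\pi\{\theta:h(p_\theta,p_0)\le\varepsilon\}\ge\exp(-n\varepsilon^2)$, then $\rho(\hat w)\le C\varepsilon$ with probability at least $1-3\exp(-n\varepsilon^2)$.*

The usual theory for the ordinary posterior requires prior mass on Kullback-Leibler neighborhoods (Ghosal, Ghosh and van der Vaart (2000)). Here Hellinger neighborhoods suffice, as they do for the test-based construction of Baraud and Birgé (2020).

## 5. Applications

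**Example 1. Density estimation**

The function $\{tp+(1-t)q\}^{1/2}$ is the Euclidean length of the vector $(t^{1/2}p^{1/2},(1-t)^{1/2}q^{1/2})$. The triangle inequality therefore shows that $\mathcal P$ is convex. Each root density takes the value 1 somewhere, so it is bounded by $1+Ld^{m/2}$. A uniformly bounded Hölder ball has sup-norm entropy at most $C\varepsilon^{-d/m}$ (Kolmogorov and Tihomirov (1959)), and a sup-norm ball of radius $\varepsilon/2$ gives a bracket of size $\varepsilon$. Hence $H(\varepsilon)\le C\varepsilon^{-d/m}$. Proposition 1 follows from Theorem 2 and (1.4), with $\varepsilon=\eta_n$ and $t=n\eta_n^2$.

**Example 2. Current status data with covariates**

Relative to the product of $Q$ and counting measure, the densities are $p_F(x,1)=F(x)$ and $p_F(x,0)=1-F(x)$. They form a convex class. For $d\ge3$, the coordinatewise nondecreasing functions from $[0,1]^d$ to $[0,1]$ have bracketing entropy at most $C_d\varepsilon^{-2(d-1)}$ in $L_2$ of Lebesgue measure (Gao and Wellner (2007)). Applying this to $F^{1/2}$ and $1-(1-F)^{1/2}$ gives the same order for $H(\varepsilon)$ when $Q$ is uniform.

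Construct the greedy dictionary for uniform $Q$. Under the actual $Q$, distances and bracket sizes increase by at most a factor $D^{1/2}$. The proof of Theorem 2 uses only a cover by $N$ brackets and the approximation given by the first $N$ terms, so it applies with this extra factor. Take $\varepsilon=\eta_n$ and $t=n\eta_n^2$, and use $\|F-F_0\|_{L_2(Q)}\le h(p_F,p_{F_0})$. This proves Proposition 2.

## 6. Appendix

Almost surely $p_0(Y_i)>0$ for all $i$. On $\{p_0>0\}$ define

$$g_\theta=(p_\theta/p_0)^{1/2},\qquad G_\theta=\min(g_\theta,T)-1,\qquad \tau_w=\int(g_\theta-T)_+\,dw .$$

Write $P_0\phi=\int\phi\,p_0\,d\mu$. Then

$$P_0(g_\theta-1)=-\tfrac12h^2(p_\theta,p_0),\qquad P_0(g_\theta-1)^2\le h^2(p_\theta,p_0). \tag{6.1}$$

By independence and the definition of $p_0$, for $|\phi|\le1$,

$$E\exp\sum_i\phi(Y_i)\le\exp\{nP_0(e^\phi-1)\}\le\exp\{nP_0(\phi+\phi^2)\}. \tag{6.2}$$

Probabilities and expectations are outer ones where necessary.

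**Lemma 1.** *For every $T\ge8$ and every probability measure $w$,*

$$\sum_{i=1}^n\min\{\tau_w(Y_i),3\}\le4T\kappa_T+n\rho^2(w)/8 .$$

**Proof.** Fix the data and put $A=\kappa_T+n\rho^2(w)/(32T)$. Draw $\theta_1,\theta_2,\dots$ independently from $w$, and let $q_m=m^{-1}\sum_{l\le m}p_{\theta_l}$. Since $q_m\in\mathcal M$ and $h^2(\cdot,p_0)$ is convex,

$$E_wN_T(q_m)\le A\qquad\text{for every }m, \tag{6.3}$$

where $E_w$ refers to these draws only.

Let $I$ be the set of $i$ with $\int g_\theta^2(Y_i)\,dw>T^2$. By the law of large numbers, each $i\in I$ is almost surely counted in $N_T(q_m)$ for all large $m$. Fatou's lemma and (6.3) give $|I|\le A$.

For $i\notin I$ let $\omega_i(m)=w\{\theta:g_\theta(Y_i)>Tm^{1/2}\}$. Markov's inequality gives $m\omega_i(m)\le1$. If one of the first $m$ draws falls in this set, then $i$ is counted in $N_T(q_m)$. This happens with probability

$$1-\{1-\omega_i(m)\}^m\ge(1-e^{-1})\,m\omega_i(m)\ge\tfrac58m\omega_i(m).$$

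Hence (6.3) implies $\sum_{i\notin I}\omega_i(m)\le8A/(5m)$. Moreover,

$$\tau_w(Y_i)=\int_T^\infty w\{g_\theta(Y_i)>u\}\,du\le\sum_{j\ge0}2^jT\,\omega_i(4^j).$$

It follows that $\sum_{i\notin I}\tau_w(Y_i)\le16TA/5$. The sum in the lemma is therefore at most $(3+16T/5)A\le4TA$. ∎

**Proof of Theorem 1.** We may assume $J(w_0)<\infty$. Put

$$f=\int g_\theta\,d\hat w,\qquad f_0=\int g_\theta\,dw_0,\qquad v=\min(f_0,2)-1,\qquad W=8v^2-v.$$

Compare $\hat w$ with $(\hat w+w_0)/2$ in (1.3). Convexity of $J$ gives

$$n\lambda_n\{J(\hat w)-J(w_0)\}-2na_n\le\sum_i2\log\frac{2f}{f+f_0}(Y_i), \tag{6.4}$$

where the sum runs over the retained observations. At these observations $f>0$.

We claim that, wherever $f>0$,

$$2\log\frac{2f}{f+f_0}\le\min(f-1,2)+W. \tag{6.5}$$

The left side is at most $2\log2<3/2$. If $f\ge3$, the right side is at least $2-1/32$. If $v<-1/2$, it is at least $-1+5/2$. In the remaining case, $f+f_0\ge2(ff_0)^{1/2}$ shows that the left side is at most

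$$\log f-\log(1+v)\le f-1-v+v^2 .$$

This proves (6.5). At an omitted observation $f=f_0=0$, and the right side of (6.5) equals 8. We may therefore sum that right side over all $i$.

Since $f-1=\int G_\theta\,d\hat w+\tau_{\hat w}$ and $G_\theta\ge-1$, we have

$$\min(f-1,2)\le\int G_\theta\,d\hat w+\min(\tau_{\hat w},3).$$

Together with (6.4), (6.5) and Lemma 1, this gives

$$n\lambda_n\{J(\hat w)-J(w_0)\}-2na_n\le\int\sum_iG_\theta(Y_i)\,d\hat w+\sum_iW(Y_i)+4T\kappa_T+\frac n8\rho^2(\hat w). \tag{6.6}$$

We bound the two random sums in turn. Write $h_\theta=h(p_\theta,p_0)$. By (6.1), $P_0G_\theta\le-h_\theta^2/2$ and $P_0G_\theta^2\le h_\theta^2$. Apply (6.2) with $\phi=G_\theta/T$, use $T\ge8$, and integrate over $\pi$. This yields

$$E\int\exp\Big[T^{-1}\Big\{\sum_iG_\theta(Y_i)+\frac n4h_\theta^2\Big\}\Big]d\pi\le Z_T .$$

Now use Markov's inequality and the inequality $\int\psi\,dw\le K(w,\pi)+\log\int e^\psi d\pi$. With probability at least $1-e^{-t}$, simultaneously for all $w$,

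$$\int\sum_iG_\theta(Y_i)\,dw\le-\frac n4\rho^2(w)+T\{J(w)+\log Z_T+t\}. \tag{6.7}$$

The function $W$ is not random. By (6.1) and Jensen's inequality,

$$P_0(1-f_0)=\rho^2(w_0)/2,\qquad P_0v^2\le P_0(f_0-1)^2\le\rho^2(w_0).$$

Also $-v=1-f_0+(f_0-2)_+\le1-f_0+(f_0-1)^2/4$. Hence $P_0W\le9\rho^2(w_0)$. Since $|W|\le9|v|\le9$, we can apply (6.2) with $\phi=W/9$. With probability at least $1-e^{-t}$,

$$\sum_iW(Y_i)\le18n\rho^2(w_0)+9t. \tag{6.8}$$

Insert (6.7) and (6.8) in (6.6), and use $T+9\le3T$. ∎

**Lemma 2.** *Suppose the dictionary lies in a class satisfying Assumption B. For any $p_0$, $\varepsilon>0$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\kappa_{128}\le H(\varepsilon)+n\varepsilon^2+t .$$

**Proof.** Cover $\mathcal P$ by $e^{H(\varepsilon)}$ brackets. For each upper function $u$, let $S_u=\{u>128p_0^{1/2}\}$. By the first inequality in (6.2) and a union bound, with probability at least $1-e^{-t}$,

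$$\#\{i:Y_i\in S_u\}\le(e-1)nP_0(S_u)+H(\varepsilon)+t\qquad\text{for all }u.$$

By convexity, each $q\in\mathcal M$ belongs to $\mathcal P$, and so it lies in some bracket. The left side for that bracket is at least $N_{128}(q)$, and

$$P_0(S_u)\le127^{-2}\|u-p_0^{1/2}\|^2\le2\cdot127^{-2}\{h^2(q,p_0)+\varepsilon^2\}.$$

The result follows because $2(e-1)/127^2<1/(32\cdot128)$. ∎

**Proof of Theorem 2 and Corollary 1.** Let $N=e^{H(\varepsilon)}$, and let $r$ be the supremum over $\mathcal P$ of the distance to $\{p_1,\dots,p_N\}$. By construction, the first $N+1$ terms are at mutual distances at least $r/2$. Two of them share a bracket, so $r\le2\varepsilon$. Thus some $j\le N$ has $h(p_j,p_0)\le h(p_0,\mathcal P)+2\varepsilon$.

Let $w_0$ be the point mass at $j$. Then $J(w_0)\le2H(\varepsilon)+\log2$. Apply Theorem 1 with $\pi_j=1/\{j(j+1)\}$ and $T=128$, discard $\log Z_T$, and use Lemma 2. The remaining statements follow from (1.4) on taking $\varepsilon=\varepsilon_n$ and $t=n\varepsilon_n^2$. ∎

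**Proof of Corollary 2.** Let $w_0$ be $\pi$ conditioned on $\{h(p_\theta,p_0)\le\varepsilon\}$. Then $\rho(w_0)\le\varepsilon$ and $J(w_0)\le n\varepsilon^2$. Apply Theorem 1 and Lemma 2 with $T=128$ and $t=n\varepsilon^2$. ∎

**Proof of Theorem 3.** Fix $q_*\in\mathcal P$, and put $\|p-q\|_*^2=\int(p-q)^2/q_*\,d\mu$ on the common support. For $p,q\in\mathcal P$,

$$\frac{\|p-q\|_*^2}{4B}\le h^2(p,q)\le\frac B4\|p-q\|_*^2,\qquad K(p,q)\le B\|p-q\|_*^2 . \tag{6.9}$$

Balls and separation below refer to $\|\cdot\|_*$ within $\mathcal P$. Let $\varepsilon^2=128BR_n(\mathcal P)+1/n$.

Suppose a ball of radius $2\varepsilon$ contains $m$ points at mutual distances greater than $\varepsilon/2$. Take a nearly minimax estimate and select the point closest to it in Hellinger distance. A wrong selection requires a squared Hellinger error of at least $\varepsilon^2/(64B)$, so it has probability at most $1/2$. Fano's inequality and (6.9) give $\frac12\log m\le4Bn\varepsilon^2+\log2$. Hence

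$$\log m\le V:=10Bn\varepsilon^2 .$$

By convexity, a ball of radius $r\ge2\varepsilon$ can be shrunk towards its center by the factor $2\varepsilon/r$. It therefore contains at most $e^V$ points at mutual distances greater than $r/4$, and so it is covered by $e^V$ balls of radius $r/4$. Iterating, a ball of radius $2\cdot4^l\varepsilon$ is covered by $e^{V(l+1)}$ balls of radius $\varepsilon/2$.

Let the dictionary be a maximal subset of $\mathcal P$ with mutual distances greater than $\varepsilon$. A ball of radius $2\cdot4^l\varepsilon$ contains at most $e^{V(l+1)}$ of its points. As $\mathcal P$ is bounded, the dictionary has a finite size $N$.

Take $\pi$ uniform, $J\equiv\log N$, $T=\max(8,B^{1/2})$, $\lambda_n=T/n$ and $a_n=0$. Then (1.3) is the estimate in the theorem, and $\kappa_T=0$ for $p_0\in\mathcal P$. Summing over shells around $p_0$ gives

$$NZ_T\le e^V+\sum_{l\ge0}\exp\Big[V\Big\{l+2-\frac{16^l}{80B^2T}\Big\}\Big]\le e^{C_BV}.$$

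Let $w_0$ be the point mass at a dictionary element within $\varepsilon$ of $p_0$. Since $\lambda_nJ(w_0)+(T/n)\log Z_T=(T/n)\log(NZ_T)$, Theorem 1 and integration over $t$ give

$$E\rho^2(\hat w)\le C_B\{R_n(\mathcal P)+1/n\}.$$

Finally, let $b$ be the Hellinger diameter of $\mathcal P$. By convexity, $\mathcal P$ contains two points at Hellinger distance $\frac12\min(b,n^{-1/2})$. Le Cam's two-point bound then gives $R_n(\mathcal P)\ge c\min(b^2,1/n)$. If $b^2\ge1/n$, this absorbs the term $1/n$. Otherwise use $\rho^2(\hat w)\le b^2$. ∎

**Lemma 3.** *In the setting of Section 3.3, let $s$ and $s'$ be maximizers for samples $y$ and $y'$ of size $n$. Then*

$$\sum_{i=1}^n\Big\{\frac{s'(y_i)}{s(y_i)}+\frac{s(y_i')}{s'(y_i')}\Big\}\le2n. \tag{6.10}$$

**Proof.** Comparing $s$ with $(1-t)s+ts'$ gives

$$\sum_i\log[1+t\{s'(y_i)/s(y_i)-1\}]\le t\{J(s')-J(s)\}.$$

Divide by $t$ and let $t\downarrow0$. Add the inequality obtained by exchanging the two samples. ∎

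**Proof of Theorem 4.** Put

$$\delta=32^{-1/\beta},\qquad c_\beta=\tfrac14(\delta/8)^{1/\beta},\qquad\eta=c_\beta/n,\qquad\gamma=k/n .$$

Let $M$ be the least integer with $\Lambda:=(\eta M)^\beta\ge32n^2$, and let $d=\lceil8\log M\rceil$. By the Varshamov-Gilbert bound, $\{0,1\}^d$ contains $M$ words at mutual Hamming distances at least $d/4$. Their graphs are subsets $A_1,\dots,A_M$ of $\mathcal X=\{1,\dots,d\}\times\{0,1\}$. Under the uniform law, $A_j$ has measure $1/2$, and $A_l\setminus A_j$ has measure at least $1/8$ for $l\ne j$.

Let $\mu$ put mass $1-\gamma$ at a point $o$, and spread mass $\gamma$ uniformly over $\mathcal X\times\{1,\dots,M\}$. Let $\mathcal P$ be the convex hull of the densities

$$p_j(o)=1,\qquad p_j(x,z)=2(1-\eta)1\{x\in A_j\}+\eta M\,1\{z=j\}.$$

Averaging any $p\in\mathcal P$ over $z$ changes it by at most $2\eta$ in $L_1$, and hence by at most $2\eta$ in $h^2$. The histogram on the resulting $2d+1$ cells estimates the averaged density with squared Hellinger risk at most $2d/n$. This proves (i). All members of $\mathcal P$ agree at $o$, and the expected number of other observations is $k$. This proves (ii).

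For (iii), write $s\in\mathcal S$ as $\sum_l\nu_l(\sum_jw_{lj}p_j)^\beta$, where $\nu$ and each $w_l$ are probability vectors. Put

$$\bar w_z=\sum_l\nu_lw_{lz},\qquad \sigma(z)=\Lambda\sum_l\nu_lw_{lz}^\beta.$$

Subadditivity and concavity of $t^\beta$ give

$$s(o)=1,\qquad\sigma(z)\le s(x,z)\le\sigma(z)+2,\qquad\Lambda\bar w_z\le\sigma(z)\le\Lambda\bar w_z^\beta. \tag{6.11}$$

Call $s$ *$j$-accurate* if $\|s^{1/(2\beta)}-p_j^{1/2}\|^2<c_\beta\gamma$. Let $D_j=A_j^c\times\{1,\dots,M\}$. Since $s(x,z)\ge\sum_l\bar w_l1\{x\in A_l\}$, we have $\int_{D_j}s\,d\mu\ge\gamma(1-\bar w_j)/8$. Using Jensen's inequality for the first bound,

$$\int_{D_j}s^{1/\beta}d\mu\ge\gamma\{(1-\bar w_j)/8\}^{1/\beta},\qquad\int_{D_j}p_j\,d\mu\le\gamma c_\beta .$$

By the triangle inequality on $D_j$, $j$-accuracy forces $\bar w_j\ge1-\delta$. In view of (6.11), a $j$-accurate $s$ satisfies

$$s(x,j)\ge\Lambda/2,\qquad s(x,z)\le\Lambda/32+2\le\Lambda/16\quad(z\ne j). \tag{6.12}$$

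Suppose (iii) fails. Then under each $p_j$, a $j$-accurate maximizer exists with probability greater than $2/3$. In particular, for every $z$ some sample has a $z$-accurate maximizer.

Let $s$ be a maximizer for any sample that contains a point $(x,z)$. Comparing it with a $z$-accurate maximizer in (6.10) gives $s(x,z)\ge\Lambda/(4n)\ge8n$. Thus $\sigma(z)\ge4n$, and (6.11) implies

$$s(x',z)/s(x'',z)\ge1-1/(2n)\qquad\text{for all }x',x''. \tag{6.13}$$

We now couple two samples. Draw $j,j'$ independently and uniformly from $\{1,\dots,M\}$. Form a set $I$ by including each index independently with probability $\gamma$. For $i\notin I$ put $Y_i=Y_i'=o$. For $i\in I$ put $Y_i=(x_i,z_i)$ and $Y_i'=(x_i',z_i')$, with $x_i$ uniform on $A_j$ and $x_i'$ uniform on $A_{j'}$, independently. At the first index $i_1$ of $I$, set $z_{i_1}=j'$ and $z_{i_1}'=j$. At the other indices of $I$, let $z_i=z_i'$ be independent and uniform.

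Given $j$, the sample $Y$ is drawn from the version of $p_j$ with $\eta=0$. Its law is within total variation distance $n\eta$ of that of a sample from $p_j$. The same holds for $Y'$ given $j'$. Hence, with probability at least

$$1/3-2n\eta-e^{-k}-1/M>0,$$

the set $I$ is nonempty, $j\ne j'$, the sample $Y$ has a $j$-accurate maximizer $s$, and $Y'$ has a $j'$-accurate maximizer $s'$.

Apply (6.10) to this pair. Each $i\notin I$ contributes 2. By (6.13) and the inequality between arithmetic and geometric means, each $i\in I\setminus\{i_1\}$ contributes at least

$$2\Big\{\frac{s'(x_i,z_i)}{s'(x_i',z_i)}\cdot\frac{s(x_i',z_i)}{s(x_i,z_i)}\Big\}^{1/2}\ge2-\frac1n .$$

By (6.12), the index $i_1$ contributes at least $s'(x_{i_1},j')/s(x_{i_1},j')\ge8$. The total exceeds $2n$, which is a contradiction. ∎

**Proof of Theorem 5.** Use counting measure on $\{1,\dots,n^3\}$, and let $\gamma=n^{-1/2}$. The class consists of the uniform density $u$ and the densities $p_l=(1-\gamma)u+\gamma1_{\{l\}}$. Call a maximizer accurate if it meets the bound in the theorem. Suppose that an accurate maximizer exists with probability at least $7/8$ under every member of the class.

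Draw $Y$ from $u$, and fix an accurate maximizer $s$ whenever there is one. Fix an index $i$ and put $L=Y_i$. Construct $Y'$ by redrawing coordinate $i$ from $p_L$, and by replacing each other coordinate with $L$ independently with probability $\gamma$. Given $L$, the sample $Y'$ is drawn from $p_L$. The number $N$ of coordinates redrawn or replaced has mean at most $2n^{1/2}$.

Each of the following events has probability at least $7/8$:

- $s$ exists;
- $Y'$ has a maximizer $s'$ accurate for $p_L$;
- $N\le16n^{1/2}$;
- the coordinates of $Y$ are distinct.

So all four hold with probability at least $1/2$. Each untouched coordinate then contributes at least 2 to (6.10), and therefore $s'(L)/s(L)\le2N$. Accuracy gives $s'(L)\ge\gamma^{1/2}/2$. Hence

$$s(Y_i)\ge n^{-3/4}/64 .$$

Sum these probabilities over $i$. There must be a sample with distinct coordinates whose accurate maximizer $s$ satisfies this inequality for at least $n/2$ indices. For $n\ge700$,

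$$\|s-u^{1/2}\|^2\ge\frac n2\Big(\frac{n^{-3/4}}{64}-n^{-3/2}\Big)^2\ge2^{-15}n^{-1/2}.$$

This contradicts the accuracy of $s$. ∎

## References

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46**, 3767-3804.

Baraud, Y. and Birgé, L. (2020). Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.* **48**, 3699-3720.

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425-517.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034-1054.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181-237.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273-325.

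Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97**, 113-150.

Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2017). Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. *Electron. J. Statist.* **11**, 2258-2294.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**, 170-196.

Compton, S., Lugosi, G., Mourtada, J., Qian, J. and Zhivotovskiy, N. (2026). Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**, 1878-1905.

Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* **98**, 1751-1764.

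Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500-531.

Good, I. J. and Gaskins, R. A. (1971). Nonparametric roughness penalties for probability densities. *Biometrika* **58**, 255-277.

Kaji, T. (2026). The Hellinger bounds on the Kullback-Leibler divergence and the Bernstein norm. arXiv:2601.17860.

Kolmogorov, A. N. and Tihomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14**, 3-86.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Ann. Statist.* **42**, 211-224.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exp. 5. École Polytechnique, Palaiseau.

Shen, X. (1998). On the method of penalization. *Statist. Sinica* **8**, 337-357.

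Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Statist.* **21**, 14-44.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27**, 1564-1599.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34**, 2180-2210.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Statist.* **11**, 752-799.
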